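# Density Estimation from Nearest-Neighbour Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

An unweighted $k$-nearest-neighbour graph records which sample points are close to one another, but no coordinates or distances. Published guarantees for recovering the sampling density from this graph require $k$ to grow polynomially with the sample size $n$. We show that $k$ need not grow at all. In dimension $d\ge3$, for every sufficiently large fixed $k$, a polynomial-time estimator recovers the log-density up to an additive constant. Its error is polynomially small on the largest component of the graph, outside a vanishing boundary layer. In dimensions one and two, we show that no estimator is consistent for any fixed $k$. Three is therefore the critical dimension for density estimation at bounded degree.

## 1 Introduction

Nearest-neighbour graphs are a standard input to clustering, manifold learning and semi-supervised learning. Sometimes, as with lists of the most similar products, the graph is all that is observed. Von Luxburg and Alamgir [1] asked whether the density that generated the data can still be estimated. Every vertex has out-degree $k$, so a neighbourhood in a dense region looks much like one in a sparse region.

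The available guarantees [1, 2, 3] assume $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. In that regime a single neighbourhood contains enough points to reveal the gradient of the log-density. In applications, however, $k$ is usually a constant. Hashimoto, Sun and Jaakkola [2] report accurate recovery in simulations with $k=\log n$ and with $k=50$, neither of which their theory covers.

For fixed $k$, the gradient changes the law of a neighbourhood by only $O(n^{-1/d})$, while the fluctuations are of order one. Many neighbourhoods must be pooled. Pooling requires their relative orientations, which have to be estimated from the same graph, and even a weak correlation between the two sources of error can overwhelm the signal. We determine in which dimensions this obstacle can be overcome.

### 1.1 Contributions

1. **Recovery at fixed degree.** For $d\ge3$ and fixed $k\ge k_0(d)$, we estimate the log-density with error $n^{-\gamma}$ for some $\gamma>0$ (Theorem 4.1). The graph need not be connected.

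2. **A statistic that forgets its starting point.** We carry a direction from a large scale down to a single edge, through steps of geometrically decreasing length. The conditional bias converges to a universal constant fast enough to be cancelled, while the response to the density gradient stays positive (Proposition 4.2).

3. **Impossibility in lower dimensions.** For $d\le2$ and every fixed $k$, there is a smooth non-uniform density whose graph cannot be reliably distinguished from that of the uniform density (Theorem 5.1).

The constant $k_0(d)$ that we obtain is very large, and we make no claim about small $k$ when $d\ge3$. All proofs are in the appendices.

## 2 Notation

We write $B(x,t)$ for a closed Euclidean ball and $v_d$ for the volume of the unit ball. For distinct points of a locally finite set $\omega\subset\mathbb R^d$, we write $x\to y$ if $y$ is one of the $k$ points of $\omega\setminus\{x\}$ nearest to $x$. These arcs form the graph $G$. Paths, components and the hop distance $D$ ignore the directions of arcs. For $S\subset\mathbb R^d$, the graph $G_S$ on $\omega\cap S$ keeps the arcs $x\to y$ with $B(x,|x-y|)\subset S$. It is determined by $\omega\cap S$.

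Fix $\alpha=10^{-4}d^{-2}$ and put $\delta(L)=(k+L)^{-\alpha}$. Positive constants $c,C$ depend only on $d$ unless stated otherwise. A quantity is *negligible at scale $L$* if it is at most $C\exp(-(k+L)^c)$. Negligibility is preserved by square roots and by factors polynomial in $k+L$.

## 3 Background and Related Work

We observe $d$ and the directed graph $G$ of independent points $X_1,\dots,X_n$ with density $p$. Neither $p$ nor its support $\Omega$ is known. We assume the following.

**(A1)** $\Omega\subset\mathbb R^d$ is bounded, open and convex, and $\log p\in C^2(\overline\Omega)$.

Dilating the sample leaves $G$ unchanged, so $\log p$ can be recovered only up to an additive constant. We call an estimator $(\hat u_i)$ *consistent* if there are $\varepsilon_n\to0$ such that, with probability tending to one, the errors $\hat u_i-\log p(X_i)$ of at least $2n/3$ vertices lie in a common interval of length $\varepsilon_n$. Our lower bound excludes even this weak property, and our upper bound gives more.

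Hop distances alone do not settle the problem. For growing $k$, they approximate the metric $p^{1/d}|dx|$ [5], which is unchanged when the distribution is transported by a conformal map.

Von Luxburg and Alamgir [1] estimate the gradient of $\log p$ from local differences in link counts and integrate it along shortest paths. Their proof is complete for $d=1$ and sketched in higher dimensions. Hashimoto et al. [2] use the stationary distribution of the random walk, under an additional equicontinuity assumption. Terada and von Luxburg [3] study the associated embedding problem; see Arias-Castro [4] for the status of those arguments. All three works assume polynomial degree. We retain the plan in [1] of estimating increments and then integrating them.

**Further related work.** Cucuringu and Woodworth [6] align local reconstructions by synchronisation. A similar distinction between two and three dimensions occurs in group synchronisation on grids [7]. Our analysis of hop distances adapts block renormalisation [8], Talagrand's concentration argument for passage times [9], and the use of isotropy by Howard and Newman [10].

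Our lower bound modifies a vector field so that its normal component vanishes on the boundary of a constraint set. Generalised score matching removes boundary terms in this way [12, 13]. We make the modification cluster by cluster, following an idea used by Richthammer [11] for planar hard-core systems.

## 4 Estimator Construction

We first refine the hop distance. Let $U$ be uniform on $B(0,1)$, let $e$ be a unit vector, and put $F(t)=\mathbb E\lceil|te+U|\rceil$ for $t\ge0$. This function is strictly increasing (Lemma A.3). Define

$$\hat D(x,y)=F^{-1}\Big(\max\Big\{1,\ \operatorname*{avg}_{v:\,y\to v}D(x,v)\Big\}\Big),$$

with value $\infty$ if $x,y$ are disconnected or the average is empty.

Let $K=K(d)\ge100$ be a large integer, and put $L_j=K^j$ and $\eta_j=\delta(L_j)^{1/4}$. We define statistics $T_j(x,y)\in[-1,1]$ recursively, starting from

$$T_0(x,y)=\mathbb 1\{x\to y\}-\mathbb 1\{y\to x\}.$$

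For $j\ge1$, let $\hat\rho=\hat D(x,y)$. Given $s>0$, put $t=s/\hat\rho$ and consider the vertices $z$ satisfying

$$D(y,z)\le2L_j,\qquad(1+t)\hat D(y,z)^2-t\hat D(x,z)^2+t(1+t)\hat\rho^2\le\eta_j^2L_j^2.\tag{1}$$

With exact distances, the quadratic expression is the squared distance from $z$ to the point at distance $s$ beyond $y$ on the ray from $x$. Let $A_1$ and $A_2$ be the sets obtained for $s=L_j$ and $s=L_j+L_{j-1}$. Set

$$T_j(x,y)=\operatorname*{avg}_{(x',y')\in A_1\times A_2}T_{j-1}(x',y').\tag{2}$$

If $\hat\rho\notin[0.8L_j,1.2L_j]$ or one of the sets is empty, set $T_j(x,y)=0$ instead.

Let $r=n^{-1/d}$, and let $H=L_m$ be the first scale with $H\ge r^{-4/5}$. Let $\mathcal P$ be the set of ordered pairs in the largest component with $|D(a,b)-H|\le H/20$. With the constant $\kappa=\kappa(k,d)>0$ of Proposition 4.2, put

$$\hat\Delta(a,b)=\frac{D(a,b)}{2\kappa}\big(T_m(a,b)-T_m(b,a)\big).$$

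The estimator $\hat u$ is any solution of the linear programme

$$\min_u\sum_{(a,b)\in\mathcal P}|u_b-u_a-\hat\Delta(a,b)|\quad\text{subject to}\quad|u_x-u_y|\le r\log n\ \text{ whenever }x\to y.\tag{3}$$

**Theorem 4.1.** *For every $d\ge3$ there are $K$, $k_0$ and $\gamma>0$ with the following property. Fix $k\ge k_0$ and assume (A1). With probability tending to one, the largest component has at least $(1-2k^{-\alpha})n$ vertices, and there is a number $c_n$ such that*

$$|\hat u_i-\log p(X_i)-c_n|\le n^{-\gamma}$$

*for every vertex $i$ of that component with $\operatorname{dist}(X_i,\partial\Omega)>n^{-1/(10d)}$.*

The proof rests on three propositions, in which $d\ge3$ and $k\ge k_0$. The first says that hop distances become increasingly accurate at large scales, although defects of the graph have positive density.

At scale $L\ge1$, call a vertex *large* if its component contains a vertex at Euclidean distance at least $L/2$ from it. Write $\delta=\delta(L)$. Given a reference intensity $\lambda$, we call $\omega$ *$L$-regular at $z$* if the following hold in $B=B(z,10L)$.

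- **(R1)** Every edge with an endpoint in $B$ has length at most $2+\delta L$.
- **(R2)** Large vertices $x,y\in B$ satisfy $\big|D(x,y)-|x-y|\big|\le1+\delta L$ and $\big|\hat D(x,y)-|x-y|\big|\le\delta L$.
- **(R3)** In every ball $B'\subset B$ of radius at least $\delta L$, the numbers of vertices and of large vertices are both within a factor $1\pm k^{-\alpha}$ of $\lambda\operatorname{vol}B'$. If $L\le k$, every vertex in $B$ is large.

**Proposition 4.1.** *There is $\lambda=\lambda(k,d)=(k/v_d)(1+O(k^{-\alpha}))$ such that the following holds for all $L\ge1$. Suppose the intensity of a Poisson process is within a factor $1\pm(k+L)^{-1/10}$ of $\lambda$ on $B(0,100L^{1.01})$. Then, outside an event negligible at scale $L$, the process is $L$-regular at every point of $B(0,L)$.*

We fix this $\lambda$ from now on. To a pair $(x,y)$ we attach

$$e=\frac{y-x}{|y-x|},\qquad o=2y-x,\qquad V=B\big(o,\tfrac12|x-y|\big),\qquad N=\sum_{z\in\omega\cap V}(z-o).$$

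The ball $V$ is the region into which the recursion descends. Let $T_j^{\rm loc}(x,y)$ be $T_j(x,y)$ computed in $G_{B(y,6|x-y|)}$. Let $\mathcal E$ be the event that $x,y$ are connected in $G_{S_0}$, where $S_0$ consists of the points within $|x-y|/4$ of the segment $[x,y]$. These definitions commute with similarities.

Call $(x,y)$ *$j$-admissible* if $|x-y|\in[0.9L_j,1.1L_j]$. Under the law $\mathbb P_j$, the length $|x-y|$ is uniform on this interval, and $\omega$ consists of $x$, $y$ and an independent Poisson process of intensity $\lambda$. With $\sigma=(x,y,\omega\setminus V)$, define

$$\varphi_j=\mathbb E[T_j^{\rm loc}\mid\sigma],\qquad\psi_j=\mathbb E[T_j^{\rm loc}N\mid\sigma].$$

Thus $\varphi_j$ is the conditional bias, and $\psi_j$ is the first-order response to a density gradient inside $V$.

**Proposition 4.2.** *There are $j_0=j_0(d)$ and numbers $\beta\in\mathbb R$, $\kappa>0$ depending only on $(k,d)$ such that the following holds for $j\ge j_0$. Under $\mathbb P_j$, on $\mathcal E$ and outside an event negligible at scale $L_j$,*

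$$|\varphi_j-\beta|\le k^{-\alpha(j-2)/5},\qquad|\psi_j-\kappa e|\le C\kappa L_j^{-\alpha/8}.$$

The constant $\beta$ cancels in $\hat\Delta$. The remaining fluctuations of $T_m$ are of order roughly $H^{-d/2}$, which is smaller than the signal $r$ when $d\ge3$.

**Proposition 4.3.** *There is $\gamma_1=\gamma_1(d)>0$ such that, under (A1) and with probability tending to one,*

$$\big|\hat\Delta(a,b)-\log p(X_b)+\log p(X_a)\big|\le Hr^{1+\gamma_1}$$

*for all $(a,b)\in\mathcal P$ with $\operatorname{dist}(X_a,\partial\Omega)\ge r^{1/10}/2$.*

**Remark 4.1.** All values of $T_0,\dots,T_m$ can be computed with $O(n^4\log n)$ arithmetic operations and evaluations of $F^{-1}$. The constant $\kappa$ does not depend on the data. By Proposition 4.2, it can be approximated to polynomial accuracy by simulating $T_j^{\rm loc}N\cdot e$ on $\mathcal E$, with $L_j$ a small power of $n$. Using such an approximation changes only the exponent $\gamma$.

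## 5 Analysis in Dimensions One and Two

For $d\in\{1,2\}$, let $\Omega$ be the open unit ball of $\mathbb R$ or $\mathbb C$. For $\theta\in[0,1]$, put $t=\tanh\theta$ and

$$p_\theta(z)=\frac1{v_d}\left(\frac{1-t^2}{|1-tz|^2}\right)^d.$$

This is the image of the uniform density $p_0$ under $z\mapsto(z+t)/(1+tz)$, and it satisfies (A1). Let $Q_{n,\theta}$ be the law of the labelled graph $G$ under $p_\theta$.

**Theorem 5.1.** *For $d\le2$ and every $k\ge1$, there is $C_k$ such that $\operatorname{TV}(Q_{n,\theta},Q_{n,0})\le C_k\theta$ for all $n>k$ and $\theta\in[0,1]$.*

**Corollary 5.1 (Critical dimension).** *Fix $d$ and a sufficiently large $k$. An estimator that is consistent for every density satisfying (A1) exists if and only if $d\ge3$.*

## 6 Conclusions

A fixed number of neighbours per point determines the sampling density on the largest component in dimension at least three, and fails to do so in dimensions one and two. We have not optimised the degree $k_0$ or the exponent $\gamma$. Whether recovery is possible whenever a giant component exists, and whether it remains possible when the directions of the arcs are erased, are questions that our arguments leave open.

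## A Supporting Lemmas

We choose $K$ first and then $k_0$. Besides the inequalities of Bernstein, Hoeffding and Azuma, we use the following results.

- **Mecke's formula** [14]. For a Poisson process $\omega$ with intensity measure $\mu$, the expected sum of $f(z_1,\dots,z_s,\omega)$ over tuples of distinct points of $\omega$ equals $\int\mathbb Ef(z_1,\dots,z_s,\omega\cup\{z_1,\dots,z_s\})\,d\mu^s$.
- **Talagrand's inequality** [9]. Let $A,A'$ be events in a product space. Suppose each $\omega\in A$ has a non-empty coordinate set $I(\omega)$ on which it differs from every $\omega'\in A'$ in at least $t\sqrt{|I(\omega)|}$ places. Then $\mathbb P(A)\mathbb P(A')\le e^{-t^2/4}$.
- **Boundary connectivity** [15]. Call two cubes of a grid neighbours if they touch. The *outer boundary* of a finite connected set of cubes consists of its neighbours that can be joined to infinity while avoiding the set. The outer boundary is connected.
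- **Poincaré's inequality** [16]. On a bounded convex domain, the $L^1$ distance of a function of bounded variation from its mean is at most half the diameter times its total variation.

**Lemma A.1.** *Let $\omega$ be Poisson with intensity $\lambda$ in a ball $B$ of radius $O(L)$. Insert $s=O(1)$ points in $B$, independently of $\omega$, with joint density at most polynomial in $k+L$. An event negligible at scale $L$ remains negligible after the insertion.*

*Proof.* By Mecke's formula, the new probability of the event $A$ is at most a polynomial times $\mathbb E[|\omega\cap B|^s\mathbb 1_A]$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma A.2.** *Let $\omega$ be Poisson with finite intensity measure $\mu$. Let $f>-1$ be bounded, with $v=\int f^2d\mu\le1$, and put $N_f=\sum_{z\in\omega}f(z)-\int f\,d\mu$. The Poisson law with intensity $(1+f)\mu$ has a density $\Lambda$ satisfying $\mathbb E\Lambda^2\le3$ and $\mathbb E|\Lambda-1-N_f|\le v$.*

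*Proof.* We have $\Lambda=\exp(-\int f\,d\mu)\prod_{z\in\omega}(1+f(z))$. Hence $\mathbb E\Lambda^2=e^v$ and $\mathbb E\Lambda N_f=\mathbb EN_f^2=v$. It follows that $\mathbb E(\Lambda-1-N_f)^2=e^v-1-v\le v^2$. ∎

**Lemma A.3.** *The inverse $F^{-1}$ is Lipschitz on $[1,\infty)$, and $|\hat D-D|\le3$ on connected pairs of $G$.*

*Proof.* Write $F(t)=1+\sum_{i\ge1}\big(1-\operatorname{vol}(B(0,i)\cap B(te,1))/v_d\big)$. Every term is non-decreasing. For the positive integer $i$ nearest to $t>0$, the two spheres meet in a sphere of radius at least $\sqrt7/4$. The derivative of that term is the area of the disc spanned by this intersection, divided by $v_d$. Hence $F'\ge c$. The second claim follows from $t\le F(t)\le t+2$. ∎

## B Proof of Proposition 4.1

We work in units in which the reference intensity is $k/v_d$, and dilate at the end. Put $\zeta=k^{-1/(4d)}$ and tile space by cubes of side $\zeta$. Call a cube *typical* if its count is within a factor $1\pm\zeta$ of $k\zeta^d/v_d$. In the region under consideration, this fails with probability at most $2e^{-c\sqrt k}$. If all cubes within distance $3$ of a vertex are typical, its $k$th neighbour is at distance $1+O(\zeta)$.

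We also use the following observation.

$(*)$ If an arc $w\to v$ has length at least $t$ and passes through a point $z$, then $z$ lies in a ball of radius $t$ containing at most $k+1$ points.

Indeed, such a ball can be found inside $B(w,|w-v|)$.

**Step 1: the case $L\le k^{200d}$.** Outside a negligible event, all cubes meeting $B(0,90L)$ are typical. In $B(0,80L)$, edges then have length at most $1+C\zeta$, and vertices within $1-C\zeta$ of each other are adjacent. Choosing vertices near equally spaced points of a segment gives, for $x,y\in B(0,15L)$,

$$\Big\lceil\frac{|x-y|}{1+C\zeta}\Big\rceil\le D(x,y)\le\Big\lceil\frac{|x-y|}{1-C\zeta}\Big\rceil.\tag{4}$$

In particular, all these vertices are large.

If $\zeta L\le1$, then $D(x,v)=\lceil|x-v|\rceil$ unless $|x-v|$ is within $C\zeta L$ of an integer. Counting cubes shows that the average in the definition of $\hat D(x,y)$ is $F(|x-y|)+O(\zeta L)$. If $\zeta L>1$, the same estimate is immediate from (4). So $\hat D(x,y)=|x-y|+O(\zeta L)$. Counts in balls of radius at least $\delta L$ have relative error $O(\zeta/\delta)$. Since $\delta\ge ck^{-1/(50d)}$, properties (R1)–(R3) follow, and they survive a dilation by $1+O(\zeta)$.

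**Step 2: local connectivity.** From now on $L>k^{200d}$. Put $\ell=L^{1/(200d)}>k$. Call a vertex *long* if it is connected to a vertex at distance at least $10\ell$.

Tile space by *blocks* of side $1/(4\sqrt d)$. A block is *open* if all $\zeta$-cubes within distance $5$ of it are typical, and *closed* otherwise. Open blocks are non-empty, and vertices in neighbouring open blocks are adjacent. By $(*)$, an edge meeting an open block has length less than $2$. Its endpoints are therefore connected to the vertices of that block by a path running alongside the edge.

Call $\omega$ *nice* if the following hold in $B(0,2L^{1.01})$:

- every ball of radius $\ell$ contains more than $k+1$ and at most $C\ell^{d+1}$ points;
- every connected set of closed blocks has diameter at most $\ell$.

The states of the blocks have bounded dependence range, and the probability of being closed tends to zero with $k$. A union bound over paths of blocks, together with Poisson tail bounds, shows that niceness fails with negligible probability.

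For nice $\omega$, edges in $B(0,L^{1.01})$ have length at most $\ell$, by $(*)$. We claim that every point of this ball is within $2\ell$ of a long vertex, and that long vertices in it satisfy

$$D(x,y)\le C\ell^d(\ell+|x-y|).\tag{5}$$

Given a segment, take the blocks meeting it together with the closed clusters touching them. Their outer boundary is connected, consists of open blocks, surrounds the segment, and lies within $\ell+2$ of it. A segment of length $30\ell$ thus yields a long vertex within $2\ell$ of its first endpoint.

If $x,y$ are long and $|x-y|\le5\ell$, paths from both cross the outer boundary built around $[x,y]$. They are therefore connected inside $B(x,20\ell)$, which has at most $C\ell^{d+1}$ vertices. Chaining along a segment proves (5). It also shows that long and large vertices coincide in $B(0,50L)$.

**Step 3: concentration.** For $x,y\in B(0,50L)$, let $Z(x,y)$ be the hop distance between the long vertices nearest to $x$ and $y$. For nice $\omega$, a corresponding shortest path $\Gamma$ has at most $C\ell^dL$ edges and stays in $B(0,L^{1.01})$. Let $I(\omega)$ be the set of unit cubes within $2\ell$ of $\Gamma$, so that $|I(\omega)|\le C\ell^{2d}L$.

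If a second nice configuration $\omega'$ differs from $\omega$ in $s$ of these cubes, then

$$Z'(x,y)\le Z(x,y)+C\ell^{d+1}(s+1).\tag{6}$$

To see this, place balls of radius $5\ell$ around $x$, $y$ and the centres of the changed cubes. Follow $\Gamma$ from its last visit to the first ball until it enters another ball. Continue from its last visit to that ball, and repeat until the ball around $y$ is reached. This gives at most $s+2$ centres, joined by disjoint pieces of $\Gamma$ that avoid the balls and hence survive in $\omega'$. If two consecutive centres are within $30\ell$, apply (5) directly. Otherwise the endpoints of the piece are long in $\omega'$, and (5) joins them to the long vertices nearest the centres. Summing proves (6).

Now let the process be homogeneous. By (6) and Talagrand's inequality,

$$\mathbb P(\text{nice},\,Z\le t)\,\mathbb P(\text{nice},\,Z\ge t+L^{0.6})\le\exp(-cL^{0.2}\ell^{-4d-2})\le\exp(-cL^{0.1}).$$

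By isotropy, the median of $Z(x,y)$ is a function $M(|x-y|)$. Take a union bound over integer points and use (5). Outside a negligible event,

$$Z(x,y)=M(|x-y|)+O(L^{0.6})\quad\text{for all }x,y\in B(0,50L).\tag{7}$$

**Step 4: linearity.** For $s+t\le30L$, the triangle inequality and (7) give $M(s+t)\le M(s)+M(t)+O(L^{0.6})$.

For the converse, take $|x-y|=s+t$ with $s,t\ge4\ell$. On a shortest path, let $v$ be the first vertex with $|v-x|\ge s-\ell$, and let $w$ be the last with $|w-y|\ge t-\ell$. Then $v$ comes no later than $w$, so $Z(x,y)\ge Z(x,v)+Z(w,y)$. By (5) and (7), changing the argument of $M$ by $O(\ell)$ changes its value by $O(L^{0.6})$, which also covers smaller $s$ or $t$. Hence

$$M(s+t)=M(s)+M(t)+O(L^{0.6}).$$

Put $\mu_L=M(30L)/(30L)$ and $f(t)=M(t)-\mu_Lt$. Up to errors $O(L^{0.6})$, we have $f(2t)=2f(t)$ and $f(30L-t)=-f(t)$. Since $f$ is bounded, $2\sup|f|\le\sup|f|+O(L^{0.6})$. Thus $Z(x,y)=\mu_L|x-y|+O(L^{0.6})$.

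Comparing two scales in the same configuration gives $|\mu_L-\mu_{L'}|\le CL^{-0.4}$ for $L\le L'\le2L$. So $\mu_L=\mu+O(L^{-0.4})$ for some $\mu$. Comparison with (4) at the smallest scale gives $\mu=1+O(\zeta)$.

**Step 5: non-constant intensity.** Couple the given process with the homogeneous one as thinnings of a common process. Conditionally on either of them, the other is obtained by independent deletions and insertions at relative rate $O(L^{-0.1})$. For nice $\omega$, the cubes of $I(\omega)$ contain $O(\ell^{2d+1}L)$ points. Outside a negligible event, at most $C\ell^{2d+1}L^{0.9}$ of these cubes change.

Applying (6) in both directions, and again taking a union bound, gives $Z(x,y)=\mu|x-y|+O(L^{0.95})$. Dilate by $\mu$ and put $\lambda=k/(v_d\mu^d)$. With Lemma A.3, this proves (R2). Property (R1) was shown in Step 2.

**Step 6: counts.** Call a block *anchored* if open blocks join it to distance $11\ell$. An unanchored block is closed, or is surrounded by a connected set of closed blocks. Counting such sets bounds its probability by $\zeta$.

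Anchoring has dependence range $O(\ell)$. Apply Hoeffding's inequality to $O(\ell^d)$ classes of independent blocks. Outside a negligible event, each cube of a grid of side $\sqrt L$ in the region has at most a fraction $2\zeta$ of unanchored blocks, and its total count has relative error $O(\zeta)$. The count in an anchored block has relative error $O(\zeta)$, and all its vertices are long. Approximating balls by these cubes proves (R3). ∎

## C Proof of Proposition 4.2

### C.1 One step of the recursion

For a $j$-admissible pair, let $B_1,B_2$ be the balls of radius $(1+\eta_j)\eta_jL_j$ centred at $y+L_je$ and $y+(L_j+L_{j-1})e$. Their *cores* are the concentric balls of radius $(1-\eta_j)\eta_jL_j$. The *tube* $S$ consists of the points within $L_{j-1}/10$ of the segment from $x$ to the centre of $B_2$.

Primes denote objects attached to a pair $(x',y')\in B_1\times B_2$. Elementary geometry gives

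$$|x'-y'|=L_{j-1}(1+O(K\eta_j)),\qquad|e'-e|=O(K\eta_j),\tag{8}$$

with absolute constants. It also gives $B(y',6|x'-y'|)\subset V$ and $V'\cap S=\varnothing$.

**Lemma C.1.** *Let $j\ge3$, let $(x,y)$ be a $j$-admissible pair of large vertices, and let $\omega$ be $L_j$-regular at $y$.*

(a) *The set $A_i$ consists of large vertices of $B_i$ and contains all large vertices of its core. In particular, $|A_i|=(1+O(k^{-\alpha/4}))\lambda\operatorname{vol}B_i$.*

(b) *The set $A_i$ equals the set $\tilde A_i$ of vertices in $B_i$ that satisfy (1) when all distances are computed in $G_S$.*

(c) *We have $T_j(x,y)=T_j^{\rm loc}(x,y)$. For $(x',y')\in A_1\times A_2$, the event $\mathcal E'$ holds and $T_{j-1}(x',y')=T_{j-1}^{\rm loc}(x',y')$.*

*Proof.* Write $L=L_j$. By (R1) and (R2), a path of at most $6L$ edges from $y$ stays in $B(y,7L)$. So (R2) applies to every vertex used below.

The quadratic expression in (1) equals $|z-y-se|^2+O(\eta_j^4L^2)$. Together with (R3), this proves (a).

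A vertex $v$ on a shortest path between large vertices $z,z'$ satisfies $|z-v|+|v-z'|\le|z-z'|+3(1+\delta L)$. It therefore lies within $C(\sqrt L+\sqrt\delta\,L)$ of the segment $[z,z']$, with $C$ absolute. This is less than $L_{j-1}/20$ when $j\ge3$ and $K,k$ are large. With (R1), we obtain (b) and $\mathcal E'$.

By induction on $i$, the value $T_i(z,z')$ is determined by the arcs incident to vertices within $4L_i$ hops of $z'$. For the pairs in (c), properties (R1) and (R2) place these arcs in $G_{B(z',6|z-z'|)}$. ∎

Below, $\pi_j$ denotes a quantity negligible at scale $L_j$. By Proposition 4.1 and Lemma A.1, $L_j$-regularity at $y$ fails with negligible $\mathbb P_j$-probability. Here invariance under rigid motions allows us to randomise the position of the inserted pair.

Call $\sigma$ *good* if $\mathcal E$ holds and the conditional probability of this failure is at most the square root of its unconditional probability. By Markov's inequality, $\sigma$ is good on $\mathcal E$ outside a negligible event. All estimates below hold for every good $\sigma$, so exceptional events do not accumulate across levels.

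Fix a good $\sigma$ with $j\ge3$. Under the *reference law* $\nu$, we fill $V$ with a Poisson process of intensity $\lambda$ and insert independent uniform points $x'\in B_1$ and $y'\in B_2$. Put $\varepsilon=Ck^{-\alpha/4}$ and

$$w=\mathbb 1_{\mathcal E'}\,\mathbb 1\{x'\in\tilde A_1,\ y'\in\tilde A_2\}\,\min\Big\{1+\varepsilon,\ \frac{\lambda^2\operatorname{vol}B_1\operatorname{vol}B_2}{|\tilde A_1||\tilde A_2|}\Big\}.$$

Irregular configurations are negligible under $\nu$ by Lemma A.1. On regular configurations the truncation is inactive. Mecke's formula and Lemma C.1 therefore give $\mathbb E_\nu w=1+O(\pi_j)$ and

$$\mathbb E[(T_j^{\rm loc}-b)\,\Xi\mid\sigma]=\mathbb E_\nu\big[w\,(T_{j-1}^{\rm loc}(x',y')-b)\,\Xi\big]+O(\pi_j)\tag{9}$$

for $\Xi\in\{1,N\}$ and constants $b=O(1)$. Three properties drive the proof.

1. Since $w\le1+\varepsilon$, we have $\mathbb E_\nu|w-1|\le3\varepsilon$.
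2. The weight $w$ does not depend on $\omega\cap V'$.
3. Up to a rigid motion, the $\nu$-law of $(x',y')$ and the configuration in $B(y',6|x'-y'|)$ does not depend on $\sigma$. Modulo rigid motions, it has density $O(1/\eta_j)$ with respect to the corresponding law under $\mathbb P_{j-1}$.

### C.2 The bias

We construct $\beta_j$ and $s_j$ such that $|\varphi_j-\beta_j|\le s_j$ for good $\sigma$. Start with $\beta_2=0$ and $s_2=1$, and put

$$\beta_j=\beta_{j-1}+\mathbb E_\nu[(\varphi_{j-1}-\beta_{j-1})\mathbb 1_{\mathcal E'}].$$

By property 3, this number does not depend on $\sigma$, and $|\beta_j-\beta_{j-1}|\le s_{j-1}+\pi_j$. By property 2, we may integrate over $\omega\cap V'$ in (9), which replaces $T_{j-1}^{\rm loc}$ by $\varphi_{j-1}$. Property 1 then allows us to take $s_j=3\varepsilon s_{j-1}+\pi_j$.

For large $k$ we have $\pi_j\le\varepsilon^j$ for all $j$. So $s_j\le(4\varepsilon)^{j-2}$, and $\beta_j$ converges to some $\beta$. With $q=k^{-\alpha/5}$,

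$$|\varphi_j-\beta|\le q^{j-2}\qquad(j\ge3).\tag{10}$$

### C.3 The response to a constant change of intensity

Put $N_0=|\omega\cap V|-\lambda\operatorname{vol}V$ and $\chi_j=\mathbb E[T_j^{\rm loc}N_0\mid\sigma]$. For $j\ge4$, multiply the intensity inside $V$ by $1+t$, where $t^2\lambda\operatorname{vol}V=q^{j-3}$. By Lemma A.2, the conditional mean of $T_j^{\rm loc}$ becomes $\varphi_j+t\chi_j+O(q^{j-3})$, and irregularity remains negligible.

Identity (9) also holds for the new intensity, with $(1+t)^2w$ in place of $w$. The pair $(x',y')$ now sees a homogeneous process of intensity $(1+t)\lambda$. A dilation restores the intensity $\lambda$, preserves the graph, and leaves this pair admissible. By (10) at level $j-1$, the new conditional mean is $\beta+O(q^{j-3})$. Comparing the two expressions gives

$$|\chi_j|\le C(kL_j^d)^{1/2}q^{(j-3)/2}.\tag{11}$$

### C.4 The response to a gradient at a fixed level

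Let $j_0=\lceil100/\alpha\rceil$. We show that there is $\kappa_{j_0}\ge1$ such that, for good $\sigma$,

$$|\psi_{j_0}-\kappa_{j_0}e|\le Ck^{-\alpha/8}\kappa_{j_0}.\tag{12}$$

The scale $L_{j_0}$ depends only on $d$. For large $k$, regularity at this scale makes every nearby vertex large, and gives the conclusion of Lemma C.1(a) at all levels $j_0,\dots,1$.

Extend $\nu$ by drawing each successive pair uniformly from the two balls attached to its predecessor. Let $(x_0,y_0)$ be the last pair and put $\rho=|x_0-y_0|$. Mecke's formula for the $2j_0$ inserted points gives

$$\psi_{j_0}=\mathbb E_\nu[\bar w\,T_0(x_0,y_0)N]+O(\pi_{j_0}),$$

where $0\le\bar w\le1+C\varepsilon$. On regular configurations, $\bar w\ge1-C\varepsilon$ whenever every inserted point lies in its core.

We first evaluate the expectation without $\bar w$. Given the inserted points, $T_0=\mathbb 1\{M_1<k\}-\mathbb 1\{M_2<k\}$, where $M_1,M_2$ are the Poisson counts in $B(x_0,\rho)$ and $B(y_0,\rho)$. Both have mean $\lambda v_d\rho^d$, so $T_0$ has conditional mean zero. Adding a point to the first ball lowers the first indicator exactly when $M_1=k-1$, and likewise for the second. Mecke's formula thus gives

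$$\mathbb E_\nu[T_0N\mid\text{inserted points}]=(y_0-x_0)h(\rho),\qquad h(\rho)=\lambda v_d\rho^d\,\mathbb P(M_1=k-1).$$

The function $d\,h(\rho)/\rho$ is the density of the distance from a fixed point to its $k$th Poisson neighbour. At least half of its mass lies within $O(k^{-\alpha})$ of $1$. On that interval, the $\nu$-density of $\rho$ is at least $c/\eta_1$. By (8) and rotational symmetry about $e$,

$$\mathbb E_\nu[T_0N]=\kappa_{j_0}e,\qquad\kappa_{j_0}\ge c/\eta_1\ge1.$$

It remains to restore $\bar w$. Given the inserted points, $T_0\ne0$ has probability at most $2\min\{\mathbb P(M_1<k),\mathbb P(M_1\ge k)\}$. The integral of this bound over $\rho$ is $O(k^{-1/2})$. Conditionally on all inserted points except $x_0$, or on all except $y_0$, the density of $\rho$ is $O(1/\eta_1)$. Each inserted point misses its core with probability $O(\varepsilon)$. Therefore

$$\mathbb E_\nu\big[|\bar w-1|\,|T_0|\big]\le C\varepsilon k^{-1/2}/\eta_1.$$

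By Bernstein's inequality, $|N|\le k^{1/2+\alpha/8}$ outside a negligible event. Multiplying these bounds proves (12).

### C.5 Propagation of the response

Let $j>j_0$. Since $\mathbb E[N\mid\sigma]=0$, we may use (9) with $b=\beta$ and $\Xi=N$ to compute $\psi_j$. Decompose

$$N=N'+(o'-o)N_0'+N_{\rm out}.$$

Here $N_{\rm out}$ does not depend on $\omega\cap V'$, and its $L^2$ norm is $O(kL_j^{d+1})$. Integrating over $\omega\cap V'$ gives

$$\psi_j=\mathbb E_\nu\big[w\big(\psi_{j-1}+(o'-o)\chi_{j-1}+(\varphi_{j-1}-\beta)N_{\rm out}\big)\big]+O(\pi_j).$$

By (10) and (11), the last two terms in the expectation contribute $O(kL_j^{d+1}q^{(j-4)/2})$. For $j>j_0$ and large $k$, this is $O(1/(kL_j))$.

Put $\xi_j=(kL_j)^{-\alpha/8}\ge\eta_j$. Suppose that $|\psi_{j-1}-\kappa_{j-1}e'|\le t_{j-1}$ for good states, and that $\kappa_{j-1}\in[\kappa_{j_0}/2,2\kappa_{j_0}]$. By rotational symmetry, we can define $\kappa_j$ through

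$$(\kappa_j-\kappa_{j-1})e=\mathbb E_\nu[(\psi_{j-1}-\kappa_{j-1}e)\mathbb 1_{\mathcal E'}].$$

The function $\psi_{j-1}$ is bounded by a polynomial in $k+L_j$, so exceptional states contribute negligibly. Using (8) and properties 1 and 3, we obtain $|\psi_j-\kappa_je|\le t_j$, where

$$t_j=3\varepsilon t_{j-1}+C\kappa_{j_0}\xi_j,\qquad|\kappa_j-\kappa_{j-1}|\le t_{j-1}+C\kappa_{j_0}\xi_j.$$

Starting from (12), induction gives $t_j\le C\kappa_{j_0}\xi_j$. Since $\sum_j\xi_j=O(k^{-\alpha/8})$, the numbers $\kappa_j$ remain in the assumed interval. They converge to some $\kappa>0$, with $|\kappa_j-\kappa|\le C\kappa\xi_j$. Together with (10), this proves the proposition. ∎

## D Proof of Proposition 4.3

Constants may now depend on $k$, $p$ and $\Omega$. Replace the sample by a Poisson process of intensity $np$. Every failure probability below is smaller than any power of $1/n$. We may therefore condition at the end on having exactly $n$ points, an event of probability at least $c/\sqrt n$. Let $R=L_J$ be the first scale with $R\ge r^{-1/(100d)}$.

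**Step 1: regularity.** Take $z\in r\mathbb Z^d\cap\Omega$ at distance at least $r^{1/10}/4$ from $\partial\Omega$, and dilate space so that the intensity at $z$ is $\lambda$. In these units the intensity is $\lambda\exp u$, with $|\nabla u|\le Cr$ and $\|\nabla^2u\|\le Cr^2$. The ball $B(z,200H^{1.01})$ lies in the dilated domain, and on it $|u|\le Cr^{0.19}=o(H^{-1/10})$.

By Proposition 4.1, we may assume that for all such $z$ and all $J\le j\le m$, the process is $L_j$-regular at every point of $B(z,3H)$. Call this event $\mathcal R$.

By (R2) and (R3), the large vertices in these overlapping balls, at scale $H$, lie in one component. It has at least $(1-2k^{-\alpha})n$ vertices and is thus the largest. Every pair in the proposition is consequently an $m$-admissible pair of large vertices, in the units of the grid point nearest to $a$.

Fix an admissible pair $(a,b)$ with direction $e$, insert it into the process, and put $g=\nabla u(a)$. We show that, when $\mathcal R$ holds and $a,b$ are large,

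$$T_m(a,b)=\beta+\kappa\,g\cdot e+O(r^{1+c})\tag{13}$$

except with superpolynomially small probability, where $c=c(d)$. Mecke's formula then makes (13) simultaneous over all pairs.

**Step 2: the descent spreads out.** View (2) as a random descent through pairs. Then $T_m(a,b)=\sum P(x,y)T_J^{\rm loc}(x,y)$, where $P$ is the law of the pair at level $J$. By (8), all pairs down to this level have direction $e+O(R^{-\alpha/4})$. We claim that every unit cube $Q$ satisfies

$$\sum_{(x,y):\,y\in Q}P(x,y)\le p_*:=C(R/H)^{d-0.01}.\tag{14}$$

For a pair at level $j$, define its predicted endpoint $\tau_j=y+b_j(y-x)/|y-x|$, where $b_j=\sum_{i=J+1}^j(L_i+L_{i-1})\le2L_j$. By (8), $|\tau_{j-1}-\tau_j|\le C_0\eta_jL_j$ with $C_0$ absolute. These bounds grow geometrically in $j$. If the descent ends in $Q$, then $\tau_{j-1}$ must therefore lie in a fixed ball of radius $3C_0\eta_{j-1}L_{j-1}$.

For fixed $x'$, the map $y'\mapsto\tau_{j-1}$ is the identity plus the gradient of a convex function, so it does not decrease distances. By (R3) and Lemma C.1(a), the fraction of eligible $y'\in A_2$ is at most

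$$C_d\Big(\frac{\eta_{j-1}L_{j-1}}{\eta_jL_j}\Big)^d\le C_dK^{-d(1-\alpha/4)}\le K^{-(d-0.01)}.$$

Here $C_d$ is independent of $K$ and $k$, so the last inequality holds by the choice of $K$. Multiplying over levels proves (14).

**Step 3: concentration.** Define $\tilde P$ in the same way as $P$, using the sets $\tilde A_i$ and stopping if one is empty. Multiply it by $\mathbb 1_{\mathcal E}$ at the final pair, and set it to zero on any unit cube where it violates (14). On the event under consideration, $\tilde P=P$. Put

$$Y_Q=\sum_{(x,y):\,y\in Q}\tilde P(x,y)\big(T_J^{\rm loc}(x,y)-\beta\big),$$

so that $|Y_Q|\le Cp_*$ always.

Let $z_Q$ be the centre of $Q$, and let $\mathcal K=\{v:v\cdot e\le-|v|/\sqrt2\}$. Consider a descent ending in $Q$. For $j>J+1$, its tube at level $j$ has radius $L_{j-1}/10$, and the axis of that tube ends at least $0.9L_{j-1}$ behind $Q$. The last tube has radius $R/10$. All the tubes therefore lie within $R/5$ of $z_Q+\mathcal K$.

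It follows that the weights in $Y_Q$ do not depend on the configuration in $V_Q=B(z_Q+Re,0.6R)$. This ball contains the ball $V$ of each pair in the sum. Put $\bar Y_Q=\mathbb E[Y_Q\mid\omega\setminus V_Q]$. Both $Y_Q$ and $\bar Y_Q$ depend only on points within $7R$ of $z_Q+\mathcal K$.

Split the $O(H^d)$ relevant cubes into $O(R^d)$ lattices of spacing $20R$, and order each lattice by $z_Q\cdot e$. If $Q'$ precedes $Q$, then $z_Q$ is at distance at least $20R/\sqrt2$ from $z_{Q'}+\mathcal K$. So $Y_{Q'}-\bar Y_{Q'}$ does not depend on $\omega\cap V_Q$. Within each lattice, the variables $Y_Q-\bar Y_Q$ are thus martingale differences. By Azuma's inequality, with superpolynomially small failure probability,

$$\Big|\sum_Q(Y_Q-\bar Y_Q)\Big|\le CR^dp_*(H/R)^{d/2}\log n\le CR^{3d/2}H^{-1.49}\log n\le r^{1.1}.\tag{15}$$

The second inequality uses $d\ge3$.

**Step 4: conditional means.** Consider a pair $(x,y)$ in $B(a,3H)$ of length between $0.95R$ and $1.05R$. On its ball $V$, the ratio of the intensity to its value at $o$ is $1+\nabla u(o)\cdot(z-o)+O(r^2R^2)$. By Lemma A.2,

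$$\mathbb E[T_J^{\rm loc}\mid\omega\setminus V]=\varphi_J+\nabla u(o)\cdot\psi_J+O(r^2R^{d+2}),$$

where $\varphi_J$ and $\psi_J$ are computed for the constant intensity $\lambda\exp u(o)$.

Apply Proposition 4.2 after a dilation by $1+O(Hr)$. For large $k_0$ we have $q^{J-2}\le Cr^2$. Also $\nabla u(o)=g+O(Hr^2)$. On $\mathcal E$ and outside an exceptional event, we obtain

$$\mathbb E[T_J^{\rm loc}\mid\omega\setminus V]=\beta+\kappa\,g\cdot\frac{y-x}{|y-x|}+O(r^{1+c}).\tag{16}$$

The failure of (16) on $\mathcal E$ is determined by the configuration in $B(y,7R)$. For fixed $o$, its probability, integrated over $y-x$, is negligible under the homogeneous law. By Lemma A.2 on that ball, it is also negligible under the true law.

By Mecke's formula, the probability that any pair is exceptional is negligible at scale $R$. By Markov's inequality, we may assume for every $Q$ that the conditional probability of this event given $\omega\setminus V_Q$ is at most $r^2$. Averaging (16) then gives

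$$\bar Y_Q=\big(\kappa\,g\cdot e+O(r^{1+c})\big)\sum_{(x,y):\,y\in Q}\tilde P(x,y).$$

Summing over $Q$ and using (15) proves (13).

The same argument applies to $(b,a)$, with direction $-e$. Finally, $D(a,b)=|a-b|+O(H^{1-\alpha})$ and $u(b)-u(a)=g\cdot(b-a)+O(H^2r^2)$. Substituting these into the definition of $\hat\Delta$ proves the proposition. ∎

## E Proof of Theorem 4.1

The size of the largest component was established in Appendix D. Put $h=Hr$, and assume without loss of generality that $\gamma_1<1/10$.

By (A1), a ball of radius $t\le1$ centred in $\Omega$ has mass of order $t^d$. With probability tending to one, all edges therefore have length $O(r(\log n)^{1/d})$. Hence $u_i=\log p(X_i)$ is feasible in (3). Put $f=\hat u-u$. Then $|f_a-f_b|\le2D(a,b)\,r\log n$.

Call a pair in $\mathcal P$ *interior* if Proposition 4.3 applies to it. There are $O(nH^d)$ interior pairs. With probability tending to one, there are $O(r^{1/10}n(H\log n)^d)$ other pairs. Optimality of $\hat u$ and the triangle inequality give

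$$\sum_{\rm interior}|f_b-f_a|\le2\sum_{\rm interior}|u_b-u_a-\hat\Delta(a,b)|+\sum_{\rm other}|f_b-f_a|\le CnH^dh\,r^{\gamma_1}.$$

The set $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>r^{1/10}\}$ is convex. Cover it by a grid of cubes of side $c_1h$, with $c_1$ small. Let $f_Q$ be the average of $f$ over the vertices of the largest component in $Q$. By (R3), the number of these vertices is of order $H^d$.

For neighbouring cubes $Q,Q'$, property (R2) provides a cube $Q''$ within distance $O(h)$ such that all pairs of such vertices in $Q\times Q''$ and $Q'\times Q''$ are interior pairs. Each pair is used a bounded number of times. Hence

$$\sum_{Q\sim Q'}|f_Q-f_{Q'}|\le CnH^{-d}h\,r^{\gamma_1}=Ch^{1-d}r^{\gamma_1}.$$

The piecewise constant function with values $f_Q$ thus has total variation $O(r^{\gamma_1})$ on $\Omega'$. By Poincaré's inequality, it is within $O(r^{\gamma_1})$ of a constant $c_n$ in $L^1(\Omega')$.

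By (R2), $f$ varies by $O(h\log n)$ within a cube and between neighbouring cubes. Suppose that $|f_i-c_n|\ge s$ at a vertex of the largest component in $\Omega'$, where $Ch\log n\le s\le1$. Then the piecewise constant function differs from $c_n$ by at least $s/2$ on a set of volume at least $c(s/\log n)^d$. So $s^{d+1}\le Cr^{\gamma_1}(\log n)^d$, which proves the theorem. ∎

## F Proof of Theorem 5.1

Constants may depend on $k$. We may assume that $n$ is large, because the laws of the samples themselves are within $Cn\theta$ in total variation. Put $r=n^{-1/d}$, so that $nr^2\le1$.

The field $v(z)=1-z^2$ has zero normal component on $\partial\Omega$, and its flow carries $p_0$ to $p_\theta$. On $\Omega^n$, put $P(x)=\prod_ip_\theta(x_i)$ and $\mathbf v(x)=(v(x_i))_i$. Then $\partial_\theta P=-\operatorname{div}(P\mathbf v)$.

Let $A_G$ be the semialgebraic set of configurations with graph $G$. It suffices to prove, uniformly in $\theta$ and $n$, that

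$$\sum_G\Big|\int_{A_G}\operatorname{div}(P\mathbf v)\Big|\le C.\tag{17}$$

We add to $\mathbf v$ a small field that makes it tangent to the walls between the sets $A_G$.

**Step 1: clusters of near-ties.** Let $R_k(i)$ be the distance from $x_i$ to its $k$th neighbour. For $j\ne i$, put

$$s_{ij}=r^{-1}\Big||x_i-x_j|-\tfrac12\big(R_k(i)+R_{k+1}(i)\big)\Big|.$$

Link $i$ and $j$ when $s_{ij}<\tau$, and let $\mathcal C_\tau(i)$ be the resulting cluster of $i$. We claim that, for a small constant $\tau_0$, the size of $\mathcal C_{3\tau_0}(i)$ and its diameter divided by $r$ have bounded moments of every order. The bounds are uniform in $n$ and $\theta$, and hold conditionally on any $x_i\in\overline\Omega$.

Partition $\Omega$ into the Voronoi cells of a maximal $Mr$-separated set. Call a cell *bad* if it contains at most $k+1$ points, or contains a point $x_j$ with $R_{k+1}(j)-R_k(j)<6\tau_0r$. This event is determined by the points within $2Mr$ of the cell.

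For a Poisson sample, the first alternative has arbitrarily small probability when $M$ is large. If it fails, the second requires three nearby points that form two distances differing by less than $6\tau_0r$. By Mecke's formula, this has probability at most $C_M\tau_0$. So cells are bad with arbitrarily small probability, and their dependence range is a bounded number of cells.

If $s_{jl}<3\tau_0$, then the cell of $x_j$ is bad. So is every cell inside the open ball of radius $R_{k+1}(j)$ about $x_j$. Every point of the segment $[x_j,x_l]$ is therefore within $O(Mr)$ of a bad cell.

A cluster reaching distance $tMr$ from $x_i$ thus yields a path of at least $ct$ distinct bad cells, with bounded steps. There are at most $C^t$ such paths of a given length, with $C$ independent of $M$ and $\tau_0$. From each path, select $c't$ cells whose neighbourhoods are disjoint, avoid $x_i$, and have total mass at most $1/2$. On a region of mass at most $1/2$, the law of a binomial sample has bounded density with respect to the corresponding Poisson law. A union bound now gives probability at most $Ce^{-ct}$. The bound on the size follows by counting the points in $B(x_i,tMr)$.

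**Step 2: the corrected field.** Let $\bar x_{i,\tau}$ be the barycentre of $\mathcal C_\tau(i)$, and define

$$W_i(x)=\frac1{\tau_0}\int_{\tau_0}^{2\tau_0}(x_i-\bar x_{i,\tau})^2\,d\tau,$$

where the square is taken in $\mathbb R$ or $\mathbb C$. Write $n_i$ and $\Delta_i$ for the size and diameter of $\mathcal C_{3\tau_0}(i)$.

Moving the configuration by a small distance $t$ changes each $s_{jl}$ by $O(t/r)$. The cluster of $i$ is therefore unchanged, except when $\tau$ is within $O(t/r)$ of one of its at most $n_i$ jump values. Hence $W$ is Lipschitz, and almost everywhere

$$|W_i|\le\Delta_i^2,\qquad\|\nabla W_i\|\le C(\Delta_i+n_i\Delta_i^2/r),$$

where the gradient is taken in all coordinates. By Step 1,

$$\mathbb E[|W_i|^2\mid x_i]\le Cr^4,\qquad\mathbb E[\|\nabla W_i\|^2\mid x_i]\le Cr^2.\tag{18}$$

Almost every point of an interior wall of $A_G$ is a smooth point of a hypersurface $|x_i-x_j|=|x_i-x_l|$, where this common distance equals both $R_k(i)$ and $R_{k+1}(i)$. At such a point, $i,j,l$ lie in one cluster for every $\tau>0$. On a cluster with barycentre $\bar x$,

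$$v(z)+(z-\bar x)^2=1+\bar x^2-2\bar xz.$$

This is an infinitesimal similarity, so it preserves equality of distances. Thus $\mathbf v+W$ is tangent to the interior walls. By the divergence theorem, the left-hand side of (17) is at most

$$\int_{\Omega^n}|\operatorname{div}(PW)|+\sum_i\int_{\{x_i\in\partial\Omega\}}P\,|W_i|.\tag{19}$$

By (18), the second term is $O(nr^2)$.

**Step 3: the divergence of the correction.** Take a smooth cutoff $b:\Omega\to[0,1]$ with $|\nabla b|\le C/r$, equal to zero within $r$ of $\partial\Omega$ and to one beyond distance $2r$. Put $W_i'=b(x_i)W_i$ and $W''=W-W'$.

A point lies within $2r$ of the boundary with probability $O(r)$. Conditionally on such a position, (18) bounds its expected contribution to $|\operatorname{div}(PW'')|/P$ by $O(r)$. So $\int|\operatorname{div}(PW'')|\le Cnr^2$.

For $W'$, two integrations by parts give

$$\mathbb E\Big(\frac{\operatorname{div}(PW')}P\Big)^2=\mathbb E\operatorname{tr}\big[(\nabla W')^2\big]-\mathbb E\big[W'^{\top}(\nabla^2\log P)W'\big].$$

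There are no boundary terms, since $W_i'$ vanishes when $x_i$ is near $\partial\Omega$. The identity extends to Lipschitz fields by mollification. The matrix $\nabla^2\log P$ is block diagonal with bounded norm, so (18) bounds the right-hand side by $Cnr^2$.

Consequently, (19) is at most $C(\sqrt{nr^2}+nr^2)\le C$. This proves (17), and integrating over $\theta$ proves the theorem. ∎

### F.1 Proof of Corollary 5.1

For $d\ge3$, apply Theorem 4.1. For $d\le2$, choose $\theta>0$ with $C_k\theta\le1/2$, and suppose that an estimator is consistent for both $p_0$ and $p_\theta$.

For fixed $\varepsilon>0$, consider the event that some interval of length $\varepsilon$ contains at least $2n/3$ of the values $\hat u_i$. Under $p_0$, its probability tends to one. Under $p_\theta$, this event and consistency together place at least $n/3$ of the values $\log p_\theta(X_i)$ in an interval of length $2\varepsilon$. The law of $\log p_\theta(X_1)$ has no atoms. For small $\varepsilon$, the probability of the event under $p_\theta$ therefore tends to zero, by the Glivenko–Cantelli theorem. This contradicts Theorem 5.1. ∎
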